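# Real-Time Simulation of Threshold Automata by Noisy Spiking Neurons without Shunting Inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass (1996) proved that noisy spiking neurons can simulate finite automata reliably under certain "weak assumptions". His networks compute the transition function with NOR-gates. To obtain the far more powerful threshold gates, he added shunting inhibition to the model.

We show that this addition is not needed. Consider an automaton, possibly with exponentially many states and letters, whose transition function is a threshold circuit of size $s$ and depth $d$ with small integer weights. Under the weak assumptions alone, a randomly wired network of $O(Ts^{1+\gamma}\log(T/\delta))$ neurons simulates $T$ steps with error probability $\delta$, in time $O(d)$ per step. Here $\gamma>0$ is any constant. It follows that, for constant time and polynomial size, the weak assumptions guarantee exactly the class $TC^0$.

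Suppose in addition that postsynaptic potentials have bounded variation, and that an IPSP can set in within the refractory period. Then one fixed network of $s^{1+\gamma}\,\mathrm{polylog}(T/\delta)$ neurons works for all admissible firing mechanisms, even those with unlimited memory. This network draws the randomness that it needs from its own firing failures.

## 1 Introduction

We work in the model of (Maass, 1996). Let $F_u$ be the set of firing times of neuron $u$. The *potential* of neuron $v$ is

$$P_v(t)=b_v(t)+\sum_u\ \sum_{\sigma\in F_u,\ \sigma<t} w_{u,v}\,\varepsilon_{u,v}(t-\sigma),$$

with weights $w_{u,v}\ge0$, response functions $\varepsilon_{u,v}$ and background noise $b_v$. If $v$ last fired at time $t'$, its *threshold* is $\Theta_v(t-t')\ge0$. For a refractory period $\tau>0$ after each spike, the threshold is infinite and $v$ cannot fire. The threshold is at most a constant $\theta$ before the first spike and whenever $t-t'\ge2\tau$.

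We use the *weak assumptions* in the following form.

1) Each $\varepsilon_{u,v}$ is a translate, by a delay $\Delta_{u,v}$, of a fixed EPSP shape $\varepsilon^E\ge0$ or a fixed IPSP shape $\varepsilon^I\le0$. Weights and delays can be chosen. All our delays will be positive.

2) The functions $\varepsilon^E$ and $-\varepsilon^I$ are continuous, and vanish at $0$ and for large arguments. For some $R>0$ they are non-decreasing on $[0,R]$ and positive at $R/6$.

3) We can choose levels $\bar b_v>0$, and then $-2\bar b_v\le b_v(t)\le-\bar b_v$. If the background noise is random, it is independent of all other randomness, and we condition on it.

4) There are functions $L,\mathcal U$, non-decreasing in both arguments, with $\lim_{\Delta\to\infty}L(\Delta,R/6)>0$ and $\lim_{\Delta\to-\infty}\mathcal U(\Delta,\ell)=0$ for each $\ell$. They bound the firing probabilities as follows. Fix a course of the potential and an interval $I$ of length $\ell$, and condition on the spikes of $v$ before $I$, the last of which is $t'$. If $P_v(t)-\Theta_v(t-t')\ge\Delta$ throughout $I$, then $v$ fires in $I$ with probability at least $L(\Delta,\ell)$. If this difference is at most $\Delta$ throughout $I$, the probability is at most $\mathcal U(\Delta,\ell)$.

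5) Neurons are independent except for their interaction through potentials. Formally, there are independent random elements $\omega_v$ such that $F_v\cap[0,t]$ is a measurable function of $\omega_v$ and of $P_v$ on $[0,t]$. We call this function the *firing mechanism* of $v$.

Firing mechanisms are unknown. They may differ between neurons and may depend on the whole past. Prescribing all spikes before a given time imposes a separate condition on each $\omega_v$. Hence the $\omega_v$ remain independent, and 4) remains applicable, conditionally on the past of the network.

Fix $\Delta^*>0$ and $0<p<1$ with $L(\Delta^*,R/6)\ge p$, and put $\theta^*=\theta+\Delta^*$. Implicit constants may depend on the two shapes, on $\tau$ and $p$, and on a fixed $\gamma>0$. Exponents written $O(1)$ are absolute.

A *threshold automaton* is a deterministic finite automaton whose states, input letters and outputs are bit vectors, and whose next state and output are computed by a circuit of threshold gates. Its *depth* $d$ is the depth of this circuit. Its *size* $s\ge2$ bounds the number of inputs, gates and wires, and the absolute values of the weights, which are integers. Arbitrary real weights can be eliminated at the cost of a polynomial increase in size and a constant factor in depth (Goldmann et al., 1992). Every finite automaton is a threshold automaton of depth 2, but one of size $s$ may have $2^{\Omega(s)}$ states and letters.

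As in (Maass, 1996), a network has a clock that is started from outside, and inputs are synchronized with it. Cycle $k$ lasts from $t_k$ to $t_{k+1}$. Each bit of the $k$-th letter is supplied in weak coding by an excitatory pool $A$, which fires only during $[t_k,t_k+R/3]$. It emits at least $p_1|A|$ spikes for a 1 and at most $p_0|A|$ for a 0, where $p_0/p_1$ is a sufficiently small constant. These spikes may depend on the clock, but not on the other randomness of the network. An output bit is 1 if a designated pool fires during the cycle. The network *simulates $T$ steps with error $\delta$* if, for each input word of length $T$, all outputs are correct with probability at least $1-\delta$. We assume $\delta\le1/2$.

Theorem 1 of (Maass, 1996) realizes the transition function by a NOR-circuit. With constant cycle length this can require exponentially many gates, for instance for the two-state automaton that reads $n$ bits per step and stores their parity (Håstad, 1986). Theorem 3 of the same article provides threshold gates, but uses shunting inhibition and a precise positive background. The obstacle is that the weak assumptions determine the potential generated by an active pool only up to a constant factor, while a threshold gate must notice a change in one of $n$ inputs.

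The later simulations that we know assume more about the neurons. Maass (1997) uses linear segments of postsynaptic potentials and accurate firing times. Maass and Natschläger (2000) compute with prescribed synaptic release probabilities. Lynch et al. (2017) and Hitron and Parter (2019) use discrete time with a known firing rule, and Lynch (2024) treats initial permanent failures in discrete time. For abstract threshold circuits, Reischuk (1998) showed that large fan-in can be used reliably if the error probabilities are known exactly, and is of no use if they are unknown. Our firing probabilities are unknown. We avoid his negative result because assumption 4) allows us to suppress spurious spikes, although not missing ones.

Pools, clock waves made of staggered EPSP's and IPSP's, and NOR-modules are ideas of Maass, which we rebuild with the guarantees that we need. The new parts are the two majority modules. Protecting a signal by a hidden random code is an old idea from the theory of arbitrarily varying channels (Blackwell et al., 1960). In all our networks each neuron is purely excitatory or purely inhibitory.

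## 2 Simulation of Threshold Automata and Threshold Circuits under the Weak Assumptions

**Theorem 1:** *For every threshold automaton $D$ of size $s$ and depth $d$, and all $T$ and $\delta$, there is a randomly wired network without shunting inhibition that has $O(Ts^{1+\gamma}\log(T/\delta))$ neurons, cycle length $O(d)$, and the following property. Fix any firing mechanisms that satisfy the weak assumptions, and then draw the wiring. With probability at least $1-\delta$, the resulting network simulates $T$ steps of $D$ with error $\delta$.*

**Proof:** Steps 1 to 5 will also be used in section 3.

*Step 1: Normalization.* Choose the unit of time so that $R=36$. Each of the two shapes vanishes on a maximal initial interval, of length less than 6. Remove this interval and add its length to the delay. We call the sum the *latency* of the synapse, and say that a spike *arrives* one latency after it is emitted.

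After rescaling weights, an arriving spike contributes a multiple of $\varepsilon^+$ or of $-\varepsilon^-$. The functions $\varepsilon^\pm\ge0$ are continuous and vanish outside some interval $(0,S)$. They are positive and non-decreasing on $(0,30]$, and $\varepsilon^\pm(30)=1$. All latencies in this section are at least 30, so all delays exceed 22. A neuron fires at most $K=\lceil22/\tau\rceil+1$ times in an interval of length 22.

*Step 2: Accidents.* A *pool* consists of $N=\lceil c\log(sT/\delta)\rceil$ neurons. Unless stated otherwise, $\bar b_v$ is a large number $\beta$. We draw two kinds of conclusions from assumption 4):

- If $P_v\le-\beta$ during some period, then $v$ does not fire in it. We cut such periods into intervals of length at most 22.
- If all neurons of a pool have potential at least $\theta^*$ on an interval of length 6, and none has fired in the preceding $2\tau$ time units, then one of them fires in the interval.

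In each application the interval is known a fixed positive time before it begins. The potential in it, up to the next firing of the neuron, is determined by earlier spikes. So the conclusion fails with conditional probability at most $\mathcal U(-\beta,22)$, respectively $(1-p)^N$. Call such a failure an *accident*.

There will be $T(sN)^{O(1)}$ applications of the second kind, and the number of applications of the first kind is bounded independently of $\beta$. Choose $c$, and then $\beta$, so that the union bound for a first accident within $T$ cycles is at most $\delta/2$. This bound holds for every wiring and every input. When we describe what a network does, we refer to runs without accidents.

*Step 3: The clock.* The clock uses an excitatory pool $C^+$ and inhibitory pools $C_0,\dots,C_J$, where $J=\lceil S/22\rceil+1$. They emit a *volley at time $t$* if each of them has a spike in $[t,t+7]$ and all their spikes of that round lie in $[t,t+22]$. The first volley is supplied from outside at time 0. Let $t_k$ be the first spike of $C^+$ in the $k$-th volley.

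A neuron is *clocked at phase $\varphi$* if it has synapses from $C^+$ with latency $\varphi$, and from each $C_j$ with latency $\varphi+14+22j$. Its *local time* is measured from $t_k+\varphi$.

In local time, the excitation vanishes outside $[0,22+S]$. Choose its weight so that the first spike alone contributes at least $\theta^*+2\beta$ on $[1,30]$.

The first spike from $C_j$ arrives in $[a+22j,a+22j+7]$, where $a=14-(t_k-t)\in[7,14]$. Its IPSP has magnitude at least $\varepsilon^-(1)$ times its weight on $[a+22j+8,a+22j+30]$. These intervals together cover $[22,22J+37]$, and there is no inhibition up to time 7. Choose the inhibitory weight so that $\varepsilon^-(1)$ times this weight exceeds the largest excitation that $KN$ spikes can cause. Then:

> (∗) A clocked neuron has potential at most $-\beta$ outside its *window* $[0,22]$. If it gets no other input, its potential is at least $\theta^*$ on $[1,7]$.

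In particular, pools $C^+,C_0,\dots,C_J$ that are clocked at phase $\Phi$ emit the next volley at time $t_k+\Phi$. Hence $\Phi\le t_{k+1}-t_k\le\Phi+7$. In this section each cycle has its own copy of the clock and of all other modules, so the clock is a synfire chain. In section 3 a single copy serves all cycles.

All other phases will be $O(d)$. We can therefore take $\Phi=O(d)$ so large that all spikes and postsynaptic potentials belonging to cycle $k$ are over by time $t_k+\Phi-2\tau$, apart from signals on their way to cycle $k+1$.

The clock receives nothing from the rest of the network. From now on we condition on an accident-free run of it.

*Step 4: Boolean logic and detectors.* A clocked inhibitory pool *carries 1* if it has a spike at a local time in $[0,7]$. It *carries 0* if it is silent.

Connect such a pool of phase $\varphi$ to a clocked neuron of phase $\varphi'\ge\varphi+38$, using latency $\varphi'-\varphi-8$ and the inhibitory weight of Step 3. If the pool carries 1, a spike arrives in $[-8,-1]$, and its IPSP silences the target on all of $[0,22]$. If the pool carries 0, it has no effect at all. By (∗) we obtain NOR-gates of arbitrary fan-in, and hence all circuits of AND-, OR- and NOT-gates, in constant time per layer.

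Next consider a set of inhibitory neurons whose spikes are confined to a prescribed interval of constant length, measured relative to $t_k$. A *detector* finds out whether any of them fired. Cover the interval by pieces of length 7. For each piece take a clocked pool that is inhibited by the whole set, with a latency that maps the piece to the local times $[-8,-1]$. Negate each of these pools and take the NOR of the negations.

If there was no spike, the last pool carries 1. If there was a spike, one of the first pools is silent and its negation carries 1. Then the last pool carries 0, whatever the other pools do within their windows. One more negation completes the detector. Note that its output is *always* a properly carried bit.

An input pool $A$ excites an unclocked inhibitory pool with background level $b=2\beta+\theta^*$, through weights $3b/(p_1|A|\varepsilon^+(1))$. A 1 yields potential at least $b$ on an interval of length 17. A 0 keeps the potential at most $-b/2$, provided that $p_0/p_1\le\varepsilon^+(1)/(6\max\varepsilon^+)$. A detector on this pool delivers the input bit.

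Detectors also pass the state bits from one cycle to the next, since the cycle length varies by at most 7. We may assume that the initial state is $0\dots0$, which is represented by silence.

*Step 5: Reduction to majority gates.* We lower the fan-in by a self-reduction, as in (Allender, Koucký, 2010). Let $g=\lceil s^{\gamma'}\rceil$ for a small constant $\gamma'>0$. A gate of $D$ tests the sign of a sum of integers with $O(\log s)$ bits. Add these along a $g$-ary tree of depth $O(1/\gamma')$. The sum of $g$ numbers with $b$ bits has circuits of constant depth and size $(gb)^{O(1)}$ that consist of unweighted threshold gates and negations (Chandra et al., 1984). We obtain a circuit of depth $O(d)$ with $s\,g^{O(1)}$ such gates, each of fan-in $g^{O(1)}$.

Consider a gate $z_1+\dots+z_f\ge a$ with $0\le a\le f+1$. Take a power of two $n\ge4f+4$ that exceeds a suitable constant. Use each $z_i$ twice, add $n/2-2a+1$ ones, and fill up with zeros to $n$ inputs. If we write the inputs as $y_i=\pm1$, the gate becomes a *majority gate*: it computes the sign of $\sum_i y_i$, and always $|\sum_iy_i|\ge2$.

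It remains to realize majority gates in constant time. If $\gamma'$ is small enough, a cost of $n^{O(1)}$ per gate adds up to $O(s^{1+\gamma/2})$.

*Step 6: The majority module.* The module has $m$ single neurons, called *probes*, which are clocked at a common phase $\varphi$. Independently for each probe $u$ we choose a uniformly random *label* $(i_u,\xi_u)\in\{1,\dots,n\}\times\{\pm1\}$. The probe is inhibited, as in Step 4, by a pool that carries 1 if and only if $y_{i_u}\ne\xi_u$. If $y_{i_u}=\xi_u$ we call the probe *enabled*.

The restrictions of $\varepsilon^+$ and $\varepsilon^-$ to $[0,30]$ are distribution functions. If $\xi_u=+1$, we make the probe excitatory and draw an offset $o_u$ with distribution function $\varepsilon^-$. If $\xi_u=-1$, we make it inhibitory and draw $o_u$ with distribution function $\varepsilon^+$. This exchange will give excitation and inhibition the same mean shape.

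Probe $u$ is connected to an inhibitory *reader* pool with weight $w$ and latency $30+o_u$. We measure the reader's local time $x$ from $t_k+\varphi+30$. The reader gets no excitation from the clock, but is inhibited by $C_0,\dots,C_J$ with the latencies of phase $\varphi+37$. This inhibition vanishes for $x\le14$. With large enough weights it outweighs all excitation for $x\ge29$, since the excitation ends by $52+S\le22J+44$. A detector on the reader gives the output of the module.

*Step 7: Analysis.* An enabled probe receives nothing but the clock and the background, so its potential says nothing about its label. To use this, let $F_u^*\subseteq[0,22]$ be the set of spikes that $\omega_u$ would produce in the window if $u$ received only the clock and the background. The sets $F_u^*$ are independent of each other and of the wiring.

By the choice of $\beta$, a spike before the window has probability at most $1/2$ under this potential. Hence $F_u^*$ meets $[0,7]$ with probability at least $p/2$. In a run without accidents, an enabled probe emits exactly $F_u^*$, and the other probes are silent.

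So for $0\le x\le30$ the probes contribute $w(X^+(x)-X^-(x))$ to the reader, where

$$X^\pm(x)=\sum_{u:\ \xi_u=y_{i_u}=\pm1}\ \sum_{\sigma\in F_u^*}\varepsilon^\pm(x-\sigma-o_u).$$

Each $X^\pm(x)$ is a sum of $m$ independent terms in $[0,K]$, and is non-decreasing in $x\in[0,30]$.

Let $\kappa$ be the distribution function of the sum of two independent offsets, one of each kind. It is continuous, and $\kappa(1)\ge\varepsilon^+(1/2)\,\varepsilon^-(1/2)>0$. For $x\le30$ and for *both* signs, the mean of $\varepsilon^\pm(x-\sigma-o_u)$ over the offset is $\kappa(x-\sigma)$. Therefore

$$\mathbf E X^\pm(x)=\frac{|\{i:y_i=\pm1\}|}{2n}\,M(x),\qquad M(x)=\sum_u\mathbf E\sum_{\sigma\in F_u^*}\kappa(x-\sigma).$$

The function $M$ is unknown, but it is the same for both signs. It is continuous, non-decreasing and at most $Km$. With $\eta=p\kappa(1)/(32n)$ we have $M(x)\ge16n\eta m$ for $x\ge8$.

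Subdivide $[0,30]$ by at most $K/\eta+2$ points, including the endpoints, so that $M$ grows by at most $\eta m$ between neighbours. At each of these points, Hoeffding's inequality gives $|X^\pm-\mathbf EX^\pm|\le\eta m$, except with probability $2\exp(-2\eta^2m/K^2)$. By monotonicity these estimates imply

$$\sup_{0\le x\le30}|X^\pm(x)-\mathbf EX^\pm(x)|\le2\eta m.\tag{1}$$

Choose $m=O(n^2(n+\log(sT/\delta)))$ so that, except with probability $\delta^2/2$, (1) holds for both signs, for all $2^n$ vectors $y$, and for all modules of all cycles.

Assume (1). If $\sum y_i\ge2$, then $X^+-X^-\ge12\eta m$ on $[8,14]$. If $\sum y_i\le-2$, then $X^+-X^-\le4\eta m$ on $[0,30]$. Give the reader the background level $b=5(\beta+\theta^*)$ and put $w=b/(5\eta m)$. In the first case its potential is at least $2b/5\ge\theta^*$ on $[8,14]$, so it has fired by time 14. In the second case its potential never exceeds $-b/5\le-\beta$, so it is silent. Thus the module is correct.

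Finally, consider the event that the clock has no accident but (1) fails somewhere. It does not involve the input word, and has probability at most $\delta^2/2$. By Markov's inequality, with probability at least $1-\delta$ we draw a wiring for which it has conditional probability at most $\delta/2$. Accidents add at most $\delta/2$ for each word. A module has $n^{O(1)}\log(sT/\delta)$ neurons, so Step 5 gives the stated size. ∎

The case $T=1$ removes shunting inhibition from Theorem 3 of (Maass, 1996). It also determines how much the weak assumptions can yield. Recall that (non-uniform) $TC^0$ consists of the sequences of boolean functions with threshold circuits of constant depth and polynomial size.

**Corollary 2:** *Given neurons that satisfy the weak assumptions, one can wire $O(s^{1+\gamma}\log(1/\delta))$ of them so that they simulate a given threshold circuit of size $s$ and depth $d$ in time $O(d)$ with error $\delta$. A sequence of boolean functions is in $TC^0$ if and only if every supply of such neurons can be wired into networks of polynomial size that compute it in constant time with error $1/3$.*

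**Proof:** Only the "if" part does not follow from Theorem 1. Take $\tau<R/12$, constant background noise, and threshold 1 outside the refractory period. Let $v$ fire exactly at those multiples $t$ of $R/12$ at which $P_v(t)\ge1$. These neurons satisfy the weak assumptions.

Present a 1 by letting the whole input pool fire at time 0, and a 0 by silence. Whether $v$ fires at a given multiple of $R/12$ is then a threshold function of the inputs and of the earlier firings. Hence a network of polynomial size that runs for constant time unfolds into a threshold circuit of polynomial size and constant depth. ∎

## 3 Long Computations in a Fixed Network via Self-Inhibition

The preceding network uses each probe only once. Inhibition tells a probe something about its label, and a firing mechanism with memory may react to this later on. To reuse probes, or to fix the wiring before the mechanisms, we need fresh random labels in every cycle. But the weak assumptions promise no randomness, since deterministic neurons satisfy them.

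We will arrange that a probe fires at most once per cycle, and that spikes are counted regardless of their timing. Then only a firing failure can falsify a count. Since a probe fires with probability at least $p$, failures cannot be predicted with certainty. So either a direct count is correct, or the failures supply randomness for a second count.

For this we need two further properties of the shapes.

6) $\varepsilon^E$ and $\varepsilon^I$ have bounded variation.

7) $\varepsilon^I(x)<0$ for some $x\le\tau$.

Both hold if the shapes are piecewise monotone and start to rise as soon as the synaptic delay has elapsed. Neither restricts the noise.

**Theorem 3:** *Assume 6) and 7). For every threshold automaton $D$ of size $s$ and depth $d$, and all $T$ and $\delta$, there is a network without shunting inhibition that has $O\big(s^{1+\gamma}(\log(T/\delta))^{O(1)}\big)$ neurons and cycle length $O(d)$, and that simulates $T$ steps of $D$ with error $\delta$ for all firing mechanisms that satisfy the weak assumptions with the given $L$ and $\mathcal U$.*

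**Proof:** We use Steps 1 to 5 of section 2, with one copy of the network for all cycles, and construct a different majority module. We also use the *approximate majority* circuits of Ajtai (1983). These are AND/OR circuits of constant depth and polynomial size that output $b$ whenever at least two thirds of their inputs equal $b$.

*Step 1: Turning a spike count into a plateau.* Let $0<\eta'\le1/7$ and $m\ge c_1/\eta'^3$, where $c_1$ is a large constant. Number a set of neurons by distinct residues $u$ modulo a prime $\pi\ge m$. Suppose that they emit $\nu$ spikes in total, all in $[0,22]$. For a constant $H\ge22+S$ and a pair $(a,b)\in\mathbf Z_\pi^2$, put

$$o_u=\frac H\pi\big((au+b)\bmod\pi\big),\qquad Y(x)=\frac H{\int\varepsilon}\sum_u\sum_{\sigma\in F_u}\varepsilon(x-\sigma-o_u),$$

where $\varepsilon$ is $\varepsilon^+$ or $\varepsilon^-$. Let $\mu=\max(\nu,m)$. We claim that for *every* pattern of spikes, at least $8/9$ of the pairs $(a,b)$ satisfy

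$$Y(x)\le\nu+\eta'\mu\ \text{ for all }x,\qquad Y(x)\ge\nu-\eta'\mu\ \text{ for }x\in[22+S,H].\tag{2}$$

For a uniformly random pair, the offsets are pairwise independent, as in (Chor, Goldreich, 1989). Let $G(t)$ count the spikes with $\sigma+o_u\le t$. Let $\bar G(t)$ be the mean of this count for offsets that are uniform on the real interval $[0,H]$. Then $|\mathbf EG(t)-\bar G(t)|\le\nu/\pi\le\mu/m$ and $\mathrm{Var}\,G(t)\le K\nu$.

Let $\alpha$ be a small constant multiple of $\eta'$. Subdivide $[-1,22+H]$ by at most $1/\alpha+2$ points, including the endpoints, so that $\bar G$ grows by at most $\alpha\mu$ between neighbours. By Chebyshev's inequality, $|G-\mathbf EG|\le\alpha\mu$ at all these points, except with probability $(1/\alpha+2)K/(\alpha^2m)\le1/9$. Since $1/m\le\alpha$, monotonicity then gives $\sup|G-\bar G|\le3\alpha\mu$.

Now integrate by parts, as in Koksma's inequality. By 6), $Y(x)$ differs by $O(\alpha\mu)\le\eta'\mu$ from

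$$\frac H{\int\varepsilon}\int\varepsilon(x-t)\,d\bar G(t)=\frac1{\int\varepsilon}\sum_u\sum_{\sigma\in F_u}\int_{x-\sigma-H}^{x-\sigma}\varepsilon .$$

This expression is at most $\nu$, with equality on $[22+S,H]$. This proves (2).

*Step 2: Comparators.* Let $A$ and $B$ be sets of inhibitory neurons with a common window, in which they emit $\nu_A,\nu_B\le m$ spikes. Put $\eta=7\eta'$. A *comparator* outputs a properly carried bit, which is 1 if $\nu_A\ge\nu_B+\eta m$ and 0 if $\nu_B\ge\nu_A+\eta m$. We build one that works in constant time and has size polynomial in $m,N,|A|,|B|$.

As a reference we use a set $Z$ of $m$ excitatory pools that are clocked at the same phase and have no other input. It emits an unknown number $z\in[m,KNm]$ of spikes. Let $\pi$ be the least prime that is at least $\max(|A|,|B|,|Z|)$. Fix a pair $(a,b)$. Define $Y_Z$ as in Step 1 with $H=28+S$, and define $Y_A$ and $Y_B$ with $H=72+3S$.

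For each $\lambda=j/(KNm)$ with $1\le j\le KNm$, take an unclocked inhibitory pool $A_\lambda$ whose neurons have potential

$$b_v+(2\beta+\theta^*)\big(\lambda Y_Z(x-22-S)-Y_A(x)\big).$$

Here $x$ is the local time of $A$ minus a common latency 30. Only one synapse is needed for each pair of neurons. Define $B_\lambda$ in the same way.

Suppose that (2) holds for $A$, $B$ and $Z$. The excitation of $A_\lambda$ is supported in $[22+S,72+3S]$, where $Y_A$ is within $\eta'm$ of $\nu_A$. The term $\lambda Y_Z$ is always at most $(1+\eta')\lambda z$, and it is at least $(1-\eta')\lambda z$ on an interval of length 6. Hence:

- If $\lambda z\le\nu_A-2\eta'm$, the bracket is never positive, and $A_\lambda$ is silent.
- If $\lambda z\ge\nu_A+4\eta'm$, the bracket is at least $\eta'm\ge1$ on that interval, and $A_\lambda$ fires.

The same holds for $B$. With detectors we compute the bit "for some $\lambda$, $B_\lambda$ fired and $A_\lambda$ did not". The numbers $\lambda z$ run from at most 1 to at least $m$, in steps of at most 1. If $\nu_A\ge\nu_B+7\eta'm$, one of them lies in $[\nu_B+4\eta'm,\nu_A-2\eta'm]$, and the bit is 1. If $\nu_B\ge\nu_A+7\eta'm$, then $A_\lambda$ fires whenever $B_\lambda$ does, and the bit is 0.

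We build this circuit for all $\pi^2$ pairs $(a,b)$, on the same sets $A,B,Z$. By Step 1, at least two thirds of the copies are correct for any spike pattern. An approximate majority completes the comparator. It can err only through an accident.

*Step 3: Probes that fire at most once.* A probe is now a clocked inhibitory neuron that is inhibited by one control pool. It is *enabled* if this pool carries 0.

If $\tau<22$, we also give the probe an inhibitory synapse onto itself. By 7), this synapse can have positive delay and a latency $\ell_0<\tau$. After a spike at $\sigma\in[0,22]$, the resulting IPSP has magnitude at least $\varepsilon^-(\tau-\ell_0)>0$ times its weight on $[\sigma+\tau,22]$. A large weight therefore keeps the potential at most $-\beta$ from the end of the refractory period to the end of the window. So in all cases a probe fires at most once per cycle.

Fix a cycle $k$, and condition on the clock and on an accident-free history before $t_k$. For each probe $u$, let $\zeta_u=1$ if $\omega_u$ would make $u$ fire between $t_k$ and the end of its window, were it to receive only the clock and the background from $t_k$ on. Otherwise let $\zeta_u=0$. By assumption 5) and (∗):

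> The variables $\zeta_u$ are independent, and $q_u=\Pr[\zeta_u=1]\ge p$. Barring accidents, an enabled probe fires exactly $\zeta_u$ times in this cycle, and a disabled probe is silent.

The $q_u$ are unknown and may depend on all earlier cycles. What matters is that they are fixed at time $t_k$. We say that an enabled probe *fails* if $\zeta_u=0$.

*Step 4: The majority module.* Let $\mathbb K$ be the field with $2n$ elements. Identify it with the set of labels $(i,\xi)\in\{1,\dots,n\}\times\{\pm1\}$. Let $\mathbb F\cong\mathbb K^5$ be its extension of degree 5, and put

$$m=(2n)^4,\qquad Q=|\mathbb F|=2nm,\qquad W=8n^3/p^2,\qquad l=\lceil p^{-1}\ln(240W)\rceil .$$

All comparators have $\eta=p/(4n)$. Since $n$ exceeds a suitable constant, $m$ is large enough for Step 2. For the same reason $Q\ge72Wl$ and $16n^2/(p^2m)\le1/120$. A probe with label $(i,\xi)$ will be enabled if and only if $y_i=\xi$.

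The *first round* uses $l$ blocks. Each has $m/n$ probes for every label, so exactly $m$ of its $2m$ probes are enabled. A comparator compares the probes with $\xi=+1$ to those with $\xi=-1$. If no probe of the block fails, the counts differ by $(m/n)\sum y_i$, so this comparator gives the correct majority.

Number the probes of a block by distinct nonzero elements of $\mathbb F$, in a fixed order. With one detector per probe we determine, for each block $j$, the number $f_j$ of its first failing probe. Put $f_j=0$ if none fails. If some $f_j$ is 0, the module outputs the answer of the first such block.

The *second round* uses one block for each $r\in\mathbb F$. Its $m$ probes are indexed by $u\in\mathbb K^4$. Block $r$ gets the *seed*

$$h_r(f)=f_1+f_2r+\dots+f_lr^{l-1}\in\mathbb F .$$

Under a seed $h=(h_0,\dots,h_4)\in\mathbb K^5$, probe $u$ has the label $h_0+h_1u_1+\dots+h_4u_4$. For every possible seed, the block has a comparator between the probes that get $\xi=+1$ and those that get $\xi=-1$ under that seed. The answer of the block is the output of the comparator for $h_r(f)$. If all $f_j$ are nonzero, the module outputs the approximate majority of these $Q$ answers.

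The control logic has constant depth and size $n^{O(1)}$. Indeed, the indicator of each value of $f_j$ is a conjunction of failure bits and their negations. Each bit of $f_jr^{j-1}$ is an OR of such indicators. Each bit of $h_r(f)$ is then a parity of $l=O(\log n)$ bits, which two levels of disjunctive normal forms on $\lceil\sqrt l\,\rceil$ variables compute. From these bits we get the indicators of the $Q$ possible seeds. Enabling a probe and selecting a comparator are ORs of ANDs with these indicators. So the module has $(nN)^{O(1)}$ neurons and takes constant time.

*Step 5: Analysis.* Fix the correct input $y$ of the gate. Barring accidents, the output of the module on this input is a function of the $\zeta_u$. We show that this function is wrong with probability at most $1/10$.

Let $\chi(i,\xi)=\xi$ if $y_i=\xi$, and $\chi(i,\xi)=0$ otherwise. In a second-round block with seed $h$, the difference of the two counts is $\sum_u\zeta_u\,\chi(\mathrm{label}_h(u))$. Its mean is

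$$e(h)=\sum_uq_u\,\chi(\mathrm{label}_h(u)).$$

For uniformly random $h$, the labels are uniform and pairwise independent. Hence $e(h)$ has variance at most $m$ and mean

$$\bar e=\frac{\sum_iy_i}{2n}\sum_uq_u .$$

This mean has the correct sign, and $|\bar e|\ge pm/n$. Call $h$ *bad for the block* if $|e(h)-\bar e|>pm/(2n)$. By Chebyshev's inequality, a block has at most $Q\cdot4n^2/(p^2m)=W$ bad seeds.

For a seed that is not bad, apply Chebyshev's inequality to the $\zeta_u$. The difference of the counts is within $pm/(4n)$ of $e(h)$, except with probability $16n^2/(p^2m)\le1/120$. It then has the correct sign and absolute value at least $\eta m$, so the block answers correctly.

Call a vector $f\in\mathbb F^l$ *bad* if $h_r(f)$ is bad for block $r$ for at least $Q/6$ values of $r$. We bound the number $\Lambda$ of bad vectors by the standard Johnson-type count for Reed–Solomon codes; see (Ta-Shma, Zuckerman, 2004) for the connection between such bounds and weak random sources.

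For each bad vector choose $a=\lceil Q/6\rceil$ pairs $(r,h_r(f))$ in which the seed is bad for block $r$. Altogether there are at most $QW$ pairs with a bad seed. Two different vectors share fewer than $l$ pairs, since they define different polynomials of degree less than $l$. The Cauchy–Schwarz inequality gives

$$(\Lambda a)^2\le QW(\Lambda a+\Lambda^2l).$$

Since $QWl\le Q^2/72\le a^2/2$, we obtain $\Lambda\le2QW/a\le12W$.

The set of bad vectors depends only on $y$ and on the $q_u$. It is therefore fixed before the first round. A given vector without zero entries can arise only if $l$ specified probes all fail, which has probability at most $(1-p)^l$. Consequently

$$\Pr[f\text{ has no zero entry and is bad}]\le12W(1-p)^l\le1/20 .$$

If $f$ has a zero entry, the module is correct. Otherwise condition on a vector $f$ that is not bad. The $\zeta_u$ of the second round are independent of $f$. Fewer than $Q/6$ blocks have a bad seed. By Markov's inequality, fewer than $Q/6$ of the other blocks err, except with probability $1/20$. In that case the approximate majority is correct. This proves the bound $1/10$.

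Finally, realize each majority gate by $N$ disjoint modules, followed by an approximate majority. The modules depend on disjoint sets of the $\zeta_u$. By Hoeffding's inequality, more than a third of them err with probability at most $e^{-N/10}$. If the constant $c$ in the definition of $N$ is large enough, these probabilities add up to at most $\delta/2$ over all gates and all $T$ cycles. Accidents add at most $\delta/2$. Each gate uses $(nN)^{O(1)}$ neurons, so Step 5 of section 2 gives the stated size. ∎

## 4 Conclusion

Linear summation of EPSP's and IPSP's suffices for the real-time simulation of threshold automata by noisy spiking neurons, even if the neurons fail persistently with unknown probabilities. We add some remarks on the scope of this result.

a) Neither construction makes the potential of an active pool precise. Both compare two quantities that contain the same unknown factor.

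b) Theorem 3 permits arbitrary drift, fatigue and adaptation within the bounds $L$ and $\mathcal U$. For a fixed automaton, the number of reliable steps is exponential in a fixed power of the number of neurons.

c) The proofs use large weights, accurate weights and delays, reliable synapses, and the independence assumption 5). All of these belong to the formal model. Maass remarks that his constructions also tolerate synaptic failures and some dependence between neurons, and he estimates their speed in milliseconds. We make no corresponding claims, and our constants are large.

d) Theorem 1 needs no further assumptions, but its wiring is drawn after the firing mechanisms are fixed, and its size grows at least linearly with $T$. Theorem 3 has neither drawback, but needs 6) and 7). We do not know whether these two conditions can be dropped from it.
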